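# Exact conditions for the multiplier bootstrap of Lindeberg arrays of independent processes, with applications to functional data

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62F40, 60F17

**Keywords:** Functional central limit theorem; Multiplier bootstrap; Generic chaining; Functional data

**Abstract.** Simultaneous tests for curves and images are often calibrated by a multiplier bootstrap of a sum of independent, non-identically distributed processes. Chang and Ogden justified this for all multipliers with mean zero and variance one, assuming that the summands are Lipschitz for a semimetric with finite Dudley entropy integral. We keep their Lindeberg, covariance and second-moment assumptions, and replace the Lipschitz and entropy assumption by a necessary and sufficient condition. For Lipschitz summands we then determine, on every totally bounded index space, the multipliers for which the functional central limit theorem always implies bootstrap consistency. Either all multipliers with mean zero and variance one have this property, or only the bounded ones do, and a geometric functional decides which. On a rectangle with concave modulus of continuity $\varphi$, the first alternative holds exactly when $\int_0^1\varphi(h)^2\,dh/h<\infty$. We apply the results to regression with i.i.d. functional errors.

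## 1. Introduction

When a regression is fitted at every voxel of an image, the familywise error rate depends on the law of the largest of many correlated statistics. The multiplier bootstrap estimates this law without a model for the spatial correlation [1]. Because the subjects have different covariates, the field of statistics is a sum of independent processes with different distributions, so a bootstrap theorem for triangular arrays is needed.

Two such theorems cover every multiplier with mean zero and variance one. Kosorok [2] assumes that the array is manageable in Pollard's sense. Chang and Ogden [3, Theorem 2] assume the Jain–Marcus condition [4]: the summands are Lipschitz for a semimetric $\rho$ whose covering numbers satisfy
$$\int_0^\infty\sqrt{\log N(r,T,\rho)}\,dr<\infty. \tag{1}$$
In the underlying functional central limit theorem (FCLT), condition (1) can be relaxed to a majorizing measure condition, and the Lipschitz condition to local bracketing conditions [5,6]. All of these conditions are only sufficient.

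More is known for normalized sums of i.i.d. processes. Ledoux and Talagrand [7] showed that the FCLT passes to the multiplied sum when $\int_0^\infty P(|c|>x)^{1/2}dx<\infty$, and that finite variance is not enough in general. Han and Wellner [8] sharpened the multiplier inequality behind this result. Both arguments use the identical distribution of the summands. For a general independent sum, the decomposition theorem of Talagrand [9], which builds on [10,11], describes the expected supremum through the existence of a suitable splitting of the summands.

This article gives two characterizations. The first identifies the arrays, among those satisfying the Lindeberg, covariance and second-moment conditions of [3], for which the conclusion of the Chang–Ogden theorem holds. They are the arrays that satisfy the FCLT and for which a chaining functional of the largest multiplied increment is bounded in mean for each multiplier. No smoothness is assumed and no splitting has to be found.

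The second concerns Lipschitz arrays and identifies the exact replacement for (1) in the passage from the FCLT to the bootstrap. It is the finiteness of a functional $\Gamma(T,\rho)$, and it is strictly weaker than the majorizing measure condition. When it fails, every unbounded multiplier, including the Gaussian one, is inconsistent for some Lipschitz array that satisfies the FCLT.

Section 2 describes the imaging problem. Section 3 gives the definitions and the known results that we use. The bootstrap theorems are stated in Section 4 and applied in Section 5. All proofs are in the Appendix.

## 2. Framework and bootstrap method for imaging

Let $T$ be a compact rectangle in $\mathbb R^g$ with nonempty interior, and consider the model
$$y_i(t)=x_i\beta(t)+\epsilon_i(t),\qquad i=1,\dots,n.$$
The errors are i.i.d. mean zero processes. The design matrix has $k$ linearly independent columns, where $k$ may depend on $n$. The null hypothesis is $H_0:\beta_k(t)=0$ for all $t\in T$.

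Let $P_n$ be the orthogonal projection onto the span of the first $k-1$ columns. Let $(b_{n,i})_{i\le n}$ be a unit vector in the column space that is orthogonal to this span. Up to a constant factor, which does not affect the test, the least squares estimate of $\beta_k(t)$ is $\sum_i b_{n,i}y_i(t)$. Under $H_0$, this statistic and its bootstrap version are
$$X_n=\sum_i b_{n,i}\epsilon_i,\qquad \hat X_n=\sum_i c_ib_{n,i}\{\epsilon_i-(P_n\epsilon)_i\}, \tag{2}$$
where the $c_i$ are random multipliers.

If $s_n(t)$ is the center of the voxel containing $t$, the test compares $\sup_t|X_n(s_n(t))|$ with a conditional quantile of $\sup_t|\hat X_n(s_n(t))|$. Apart from the projection term in (2), the problem is thus to compare an independent sum with its multiplied version.

## 3. Preliminaries and chaining functionals

Let $Z_{n,i}$, $1\le i\le n$, be mean zero processes with bounded paths on a set $T$, independent within rows. Write $\|\cdot\|$ for the supremum norm and $|\cdot|_2$ for the Euclidean norm. The letter $C$ denotes universal constants, and $\sigma_i$ are independent random signs.

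We take $T$ countable so that suprema are measurable. This covers uniformly continuous processes on any totally bounded space, since restriction to a countable dense subset is an isometry on their paths.

We use the following conditions, labeled as in [3].

**(A₀)** $(T,\rho)$ is totally bounded and, almost surely, $|Z_{n,i}(s)-Z_{n,i}(t)|\le M_{n,i}\rho(s,t)$ for all $s,t$, where $\sum_iEM_{n,i}^2=O(1)$.

**(B)** $\sum_iE\|Z_{n,i}\|^2\,1\{\|Z_{n,i}\|>\eta\}\to0$ for every $\eta>0$.

**(C)** $\sum_iEZ_{n,i}(s)Z_{n,i}(t)$ has a finite limit $H(s,t)$ for all $s,t$.

**(D)** $\sum_iE\|Z_{n,i}\|^2=O(1)$.

Condition (A) of [3] is (A₀) together with (1). Condition (D) is printed there without the square, but the squared form is the one used in the proof. It follows from (A₀) and (C), since $\|Z_{n,i}\|\le|Z_{n,i}(t_0)|+M_{n,i}\operatorname{diam}T$. We always take $M_{n,i}$ to be the smallest Lipschitz constant.

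A *multiplier* $c$ is an i.i.d. sequence $(c_i)$ with mean zero and variance one, independent of the array. It is *subexponential* if $Ee^{|c_1|/K}\le2$ for some $K$. Put
$$X_n=\sum_iZ_{n,i},\qquad \tilde X_n=\sum_ic_iZ_{n,i}.$$
We say that the *FCLT holds* if $X_n$ converges weakly in $\ell^\infty(T)$ to a tight centered Gaussian process $X$ with covariance $H$. The bootstrap is *consistent for $c$* if such a process $X$ exists and
$$\sup_{h\in BL_1}|E_ch(\tilde X_n)-Eh(X)|\to0\quad\text{in outer probability}. \tag{3}$$
Here $E_c$ integrates over the multipliers, and $BL_1$ consists of the 1-Lipschitz functions on $\ell^\infty(T)$ that are bounded by one.

We will also use a condition that involves only covariances.

**(G)** The centered Gaussian processes $G_n$ with the covariances of $X_n$ have bounded paths and converge weakly in $\ell^\infty(T)$ to a tight limit.

We next recall the chaining functionals of [9]. Nested partitions $(\mathcal A_j)_{j\ge0}$ are *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. Let $A_j(t)$ be the cell of $\mathcal A_j$ containing $t$. For a semimetric $d$ and nonnegative weights $\theta=(\theta_j)$, define
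$$\gamma(T,d;\theta)=\sup_{S\subset T\text{ finite}}\ \min_{(\mathcal A_j)}\ \max_{t\in S}\sum_{j\ge0}\theta_j\operatorname{diam}_dA_j(t),$$
where the minimum is over admissible partitions of $S$. Talagrand's functionals $\gamma_1$ and $\gamma_2$ correspond to $\theta_j=2^j$ and $\theta_j=2^{j/2}$. The functional relevant to the bootstrap is
$$\Gamma(T,\rho)=\sup\Big\{\gamma(T,\rho;\theta):\ \sum_j2^{-j}\theta_j^2\le1\Big\}.$$
Clearly $\Gamma\le\gamma_2$.

For functions or processes $z=(z_1,\dots,z_n)$ on $T$, write
$$d_z(s,t)=\max_i|z_i(s)-z_i(t)|,\qquad cz=(c_1z_1,\dots,c_nz_n).$$
The following theorem collects three known results.

**Theorem 1.** *Let $T$ be finite and let $z:T\to\mathbb R^n$ be deterministic.*

(i) (Talagrand [12]) *If $G$ is a centered Gaussian process and $d(s,t)^2=E(G(s)-G(t))^2$, then $\gamma_2(T,d)\le CE\max_tG(t)$.*

(ii) (Talagrand [13]) *If $\xi_i$ are independent symmetric exponential variables with variance one, then $\gamma_1(T,d_z)\le CE\max_t\sum_i\xi_iz_i(t)$.*

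(iii) (Bednorz and Latała [10, Theorem 1.1], combined with (i)) *One can write $z=z'+z''$ so that, with $d'(s,t)=|z'(s)-z'(t)|_2$,*
$$\gamma_2(T,d')+\max_t\sum_i|z_i''(t)|\le CE\max_t\sum_i\sigma_iz_i(t).$$

## 4. Main bootstrap results

Write $Z_n=(Z_{n,1},\dots,Z_{n,n})$ and define
$$\Lambda_n=E\gamma_1(T,d_{Z_n}),\qquad \Lambda_n(c)=E\gamma_1(T,d_{cZ_n}).$$
Both semimetrics here are random.

**Theorem 2** (Main bootstrap theorem). *Assume* (B), (C) *and* (D).

(a) *The following are equivalent.*

- (i) *The bootstrap is consistent for every multiplier.*
- (ii) *The FCLT holds, and $\limsup_n\Lambda_n(c)<\infty$ for every multiplier $c$.*
- (iii) *The FCLT holds, and $\Lambda_n(c)\to0$ for every multiplier $c$.*

(b) *The bootstrap is consistent for every subexponential multiplier if and only if the FCLT holds and $\Lambda_n\to0$.*

(c) *If* (G) *holds and $\Lambda_n\to0$, then the FCLT holds.*

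**Remark 1.** Statement (i) is the conclusion of the theorems in [2,3]. Under (B)–(D), therefore, no condition weaker than (ii) can yield it. The first term of $\gamma_1(T,d_{Z_n})$ is at most $2\max_i\|Z_{n,i}\|$, which tends to zero in mean by (B). Thus $\Lambda_n\to0$ extends the negligibility of individual summands to all scales of $T$. Part (c) has a precedent in the criteria for Donsker classes of sets in [14,15], which combine a Gaussian hypothesis with a bound on the number of traces on the sample.

For Lipschitz arrays, the question can be settled in terms of the index space alone.

**Theorem 3.** *Let $(T,\rho)$ be a totally bounded semimetric space.*

(a) *Suppose that $\Gamma(T,\rho)<\infty$. For every array satisfying* (A₀), (B) *and* (C), *the following are equivalent: the FCLT holds; the bootstrap is consistent for some multiplier; the bootstrap is consistent for every multiplier.*

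(b) *Suppose that $\Gamma(T,\rho)=\infty$. For every multiplier with unbounded support, there is an array satisfying* (A₀), (B), (C) *and the FCLT for which $\|\tilde X_n\|\to\infty$ in probability. In particular, the bootstrap is not consistent for that multiplier.*

(c) *Suppose that*
$$\int_0^\infty r\log N(r,T,\rho)\,dr<\infty. \tag{4}$$
*Then $\Gamma(T,\rho)<\infty$. Moreover, conditions* (A₀), (B), (C) *and* (G) *imply the FCLT and consistency for every multiplier.*

**Corollary 1.** *Let $T$ be a rectangle as in Section 2, and let $\rho(s,t)=\varphi(|s-t|_2)$, where $\varphi$ is continuous, concave and strictly increasing with $\varphi(0)=0$. Then $\Gamma(T,\rho)<\infty$ and* (4) *are each equivalent to*
$$\int_0^1\frac{\varphi(h)^2}{h}\,dh<\infty. \tag{5}$$

**Remark 2.** Under (B)–(D), the FCLT always implies consistency for bounded multipliers, by the contraction principle (see (10) and Lemma 3 below). So the multipliers that work for all arrays on $(T,\rho)$ satisfying (A₀), (B), (C) and the FCLT are either all multipliers or exactly the bounded ones.

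**Remark 3.** Theorem 3 contains Theorem 2 of [3]. Indeed, (1) makes $r\sqrt{\log N(r,T,\rho)}$ bounded and hence implies (4), and the Jain–Marcus theorem supplies the FCLT. The new condition is strictly weaker. If
$$\varphi(h)\asymp(\log1/h)^{-1/2}(\log\log1/h)^{-q}$$
near zero, then (5) holds exactly when $q>1/2$. Condition (1), and even $\gamma_2(T,\rho)<\infty$, requires $q>1$; see (16).

The sufficiency statements rest on an inequality that does not require identical distributions.

**Proposition 1.** *Let $V_1,\dots,V_n$ be independent, mean zero, pointwise square integrable processes on $T$ that vanish at a point $t_0$. Let $G$ be the centered Gaussian process with the covariance of $\sum_iV_i$, and put $m=\min\{E\|\sum_iV_i\|,E\|G\|\}$. For every multiplier,*
$$E\Big\|\sum_ic_iV_i\Big\|\le C\{m+E\gamma_1(T,d_{cV})\}. \tag{6}$$
*If $Ee^{|c_1|/K}\le2$, then also*
$$E\Big\|\sum_ic_iV_i\Big\|\le CK\{m+E\gamma_1(T,d_V)\}. \tag{7}$$

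## 5. Main results for functional data

We return to the model of Section 2.

**Theorem 4.** *Assume $H_0$ and the following conditions.*

(I1) *$\max_i|b_{n,i}|\to0$ and $\sum_ib_{n,i}^2(P_n)_{ii}\to0$.*

(I2) *The errors have finite variances and, almost surely, $|\epsilon_i(s)-\epsilon_i(t)|\le M_i\varphi(|s-t|_2)$ for all $s,t$. Here the $M_i$ are i.i.d. with $EM_1^2<\infty$, and $\varphi$ is as in Corollary 1 and satisfies* (5).

(I3) *There is a centered Gaussian process $X$ with continuous paths and the covariance of $\epsilon_1$.*

(I4) *$\sup_t|s_n(t)-t|_2\to0$.*

*Then $X_n\circ s_n$ converges weakly to $X$. For every multiplier,* (3) *holds with $\hat X_n\circ s_n$ in place of $\tilde X_n$.*

**Remark 4.** Condition (I3) is necessary for $X_n$ to have a tight limit, and it is automatic for the Hölder errors of [3, Theorem 3]. Compared with that theorem, we need no rate for the resolution, no boundedness of the covariates and no convergence of their Gram matrix. The multipliers need not be bounded or symmetric. Since $\operatorname{tr}P_n=k-1$, condition (I1) holds whenever $k\max_ib_{n,i}^2\to0$. If $X$ is not identically zero, then $\|X\|$ has a continuous distribution, and the test has the nominal familywise error rate under $H_0$ in the limit.

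## 6. Discussion

In [3], the entropy integral (1) serves two purposes: it produces the Gaussian limit, and it controls large multipliers. Theorem 3 shows that the second purpose requires exactly $\Gamma(T,\rho)<\infty$.

It is classical that Gaussian and Rademacher averages can differ greatly in the supremum norm [6, Chapters 4 and 9]. Theorem 3(b) locates the smoothness at which this difference begins to affect the bootstrap. By [7], Gaussian multipliers cannot fail in this way for normalized i.i.d. sums. For rough and heterogeneous data, this is a reason to prefer bounded multipliers.

Conditions (B)–(D) remain assumptions throughout. Theorem 2 characterizes consistency over classes of multipliers rather than for one prescribed law, and we have not considered rates of convergence.

## Appendix

### A.1. Proof of Proposition 1

We first bound sums with nonnegative coefficients (Lemma 1), and then use this bound to control the part of a chain that is lost in truncation (Lemma 2).

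We need four elementary facts. On a finite set, we may assume that admissible partitions eventually consist of singletons.

**(F1)** Suppose that $\theta_{j+1}\le2\theta_j$. If nested partitions satisfy $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^{j+\tau}}$, then
$$\gamma(T,d;\theta)\le2^{\tau+1}\sup_t\sum_j\theta_j\operatorname{diam}A_j(t).$$
To see this, insert $\tau$ trivial partitions at the start.

**(F2)** $\gamma_1(T,d+d')\le4\gamma_1(T,d)+4\gamma_1(T,d')$. This follows from (F1) by taking common refinements.

**(F3)** If $T$ is partitioned into $T_1,\dots,T_p$, then
$$\gamma_1(T,d)\le C\log(2p)\operatorname{diam}T+2\max_a\gamma_1(T_a,d).$$
Use the trivial partition up to the first level $j_0$ with $2^{2^{j_0}}\ge p$. At each level $j>j_0$, use the partitions of level $j-1$ of all the pieces.

**(F4)** Let $(\mathcal A_j)$ be admissible on a finite set. Attach to each $A\in\mathcal A_j$, $j\ge1$, a variable $Q_{j,A}$ and a number $w_{j,A}\ge0$ such that $P(Q_{j,A}>xw_{j,A})\le2e^{-x2^j}$ for $x\ge1$. Then
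$$E\max_t\sum_jQ_{j,A_j(t)}\le C\max_t\sum_jw_{j,A_j(t)}.$$
Indeed, for $x\ge2$ the union of the exceptional events has probability at most $\sum_{j\ge1}2^{2^j+1}e^{-x2^j}\le Ce^{-x}$.

**Lemma 1.** *Let $T$ be finite and let $v:T\to[0,\infty)^n$ be deterministic, with $v(t_0)=0$. If $\zeta_i$ are independent and $Ee^{\lambda\zeta_i}\le1$ for $0\le\lambda\le1/2$, then*
$$E\max_t\sum_i\zeta_iv_i(t)\le C\gamma_1(T,d_v).$$

**Proof.** Take optimal partitions for $\gamma_1(T,d_v)$, and put
$$\Delta_j(t)=\operatorname{diam}A_j(t),\qquad v_i^j(t)=\min_{s\in A_j(t)}v_i(s).$$
Then $v^0=0$, and $v^j=v$ for large $j$. The increment $v_i^j(t)-v_i^{j-1}(t)$ depends only on $A_j(t)$ and lies in $[0,\Delta_{j-1}(t)]$. By the exponential Markov inequality,
$$P\Big(\sum_i\zeta_i\{v_i^j(t)-v_i^{j-1}(t)\}>x2^{j+1}\Delta_{j-1}(t)\Big)\le e^{-x2^j}.$$
Now apply (F4). ■

**Lemma 2.** *Let $T$ be finite. Let $(W_i',W_i'')$ be independent pairs of processes vanishing at $t_0$. Put $W_i=W_i'+W_i''$ and $d'(s,t)^2=\sum_iE(W_i'(s)-W_i'(t))^2$. Let $\eta_i$ be independent symmetric variables, independent of these pairs, with $Ee^{|\eta_i|}\le2$. Then*
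$$E\Big\|\sum_i\eta_iW_i\Big\|\le C\Big\{\gamma_2(T,d')+\max_t\sum_iE|W_i''(t)|+E\gamma_1(T,d_W)\Big\}.$$

**Proof.** We may assume that the right-hand side is finite. Write $\gamma_2=\gamma_2(T,d')$, take optimal partitions for it, and put $\delta_j(t)=\operatorname{diam}_{d'}A_j(t)$. Choose a representative $\pi_j(t)$ in each cell $A_j(t)$, using $t_0$ whenever the cell contains it. For $j\ge1$, set
$$U_{j,i}(t)=W_i'(\pi_j(t))-W_i'(\pi_{j-1}(t)),\qquad u_j(t)=2^{-j/2}\delta_{j-1}(t).$$
Then $W_i'=\sum_jU_{j,i}$ and $\sum_iEU_{j,i}^2\le\delta_{j-1}^2$. Define
$$Y_i=\sum_{j\ge1}U_{j,i}1\{|U_{j,i}|\le u_j\},\qquad R_i=|W_i-Y_i|.$$

Since $E|\eta_i|^p\le p!$, Bernstein's inequality gives, at each $t$ and for $x\ge1$,
$$P\Big(\Big|\sum_i\eta_iU_{j,i}1\{|U_{j,i}|\le u_j\}\Big|>3x2^{j/2}\delta_{j-1}\Big)\le2e^{-x2^j}.$$
Hence $E\|\sum_i\eta_iY_i\|\le C\gamma_2$ by (F4). It remains to bound $E\max_t\sum_i|\eta_i|R_i(t)$.

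We need two properties of $R$. First, $\sum_iE|U_{j,i}|1\{|U_{j,i}|>u_j\}\le2^{j/2}\delta_{j-1}$, so
$$\max_t\sum_iER_i(t)\le C\gamma_2+\max_t\sum_iE|W_i''(t)|. \tag{8}$$
Second, the first $j$ terms of $Y_i$ are constant on $A_j(t)$. Thus the $d_Y$-diameter of this cell is at most
$$2\sum_{l>j}2^{-l/2}\delta_j(t)\le5\cdot2^{-j/2}\delta_j(t).$$
It follows that $\gamma_1(T,d_Y)\le5\gamma_2$ for every outcome. Since $d_R\le d_W+d_Y$, (F2) gives
$$\gamma_1(T,d_R)\le4\gamma_1(T,d_W)+20\gamma_2. \tag{9}$$

Conditionally on $R$, Lemma 1 applies to $\zeta_i=|\eta_i|-1$, because $Ee^{\lambda\zeta_i}\le(2/e)^\lambda$ for $0\le\lambda\le1$. Therefore
$$E\max_t\sum_i|\eta_i|R_i(t)\le CE\gamma_1(T,d_R)+E\max_t\sum_iR_i(t).$$

Let $R'$ be an independent copy of $R$. We use Jensen's inequality and then exchange $R_i$ and $R_i'$ according to $\sigma_i$:
$$\begin{aligned}
E\max_t\sum_i\{R_i(t)-3ER_i(t)\}
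&\le E\max_t\sum_i\{2(R_i-R_i')-(R_i+R_i')\}(t)\\
&\le2E\max_t\sum_i(2\sigma_i-1)R_i(t).
\end{aligned}$$
Lemma 1 also applies to $\zeta_i=2\sigma_i-1$, because $Ee^{\lambda\zeta_i}\le e^{2\lambda^2-\lambda}$. So the last expression is at most $CE\gamma_1(T,d_R)$. Together with (8) and (9), this proves the lemma. ■

We recall the symmetrization inequalities
$$\tfrac12E\Big\|\sum_iV_i\Big\|\le E\Big\|\sum_i\sigma_iV_i\Big\|\le2E\Big\|\sum_iV_i\Big\|$$
for independent mean zero processes. We also recall the contraction principle: $E\|\sum_i\sigma_ia_iV_i\|$ is nondecreasing in each $|a_i|$ [6, Chapters 4 and 6]. With Jensen's inequality, these give
$$\tfrac14E|c_1|\;E\Big\|\sum_iV_i\Big\|\le E\Big\|\sum_ic_iV_i\Big\|\le4\|c_1\|_{L^\infty}E\Big\|\sum_iV_i\Big\|, \tag{10}$$
where the upper bound is for bounded multipliers.

**Proof of Proposition 1.** By monotone convergence we may take $T$ finite. By symmetrization we may replace $c_i$ by $\sigma_ic_i$. For (6), we apply Lemma 2 with $\eta_i=\sigma_i\log2$ and $W=cV$, in two ways.

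First take $W'=cV$ and $W''=0$. Then $d'$ is the canonical semimetric of $G$, and Theorem 1(i) gives (6) with $E\|G\|$ in place of $m$.

Next condition on $V=z$, and write $z=z'+z''$ as in Theorem 1(iii). Subtracting the values at $t_0$ makes both parts vanish there and at most doubles the bound. Take $W'=cz'$ and $W''=cz''$. Since $Ec_i^2=1$ and $E|c_i|\le1$, Lemma 2 yields
$$E\Big\|\sum_i\sigma_ic_iz_i\Big\|\le CE\Big\|\sum_i\sigma_iz_i\Big\|+CE\gamma_1(T,d_{cz}).$$
Integrating over $V$ and removing the signs gives (6) with $E\|\sum_iV_i\|$ in place of $m$.

The same two arguments, with $\eta_i=\sigma_ic_i/K$ and $W=V$, prove (7). ■

**Remark 5.** Truncating the links of a Gaussian chain, so that the remainder is small in $L^1$, is a device of Talagrand [9]. Symmetrization with a negative drift is familiar from offset Rademacher complexities [16].

### A.2. Proof of Theorem 2

For a sequence of processes $Y_n$, put
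$$\omega(Y_n)=\inf_\pi\limsup_nE\|Y_n-Y_n\circ\pi\|,$$
where $\pi$ ranges over maps $T\to T$ with finite range and $\pi\circ\pi=\pi$. The next lemma follows the scheme of [2,3].

**Lemma 3.** *Assume* (B)–(D). *The FCLT holds if and only if $\omega(X_n)=0$. The bootstrap is consistent for $c$ if and only if $\omega(\tilde X_n)=0$. Condition* (G) *implies $\omega(G_n)=0$.*

**Proof.** For any $K>0$, the Lindeberg sum of $c_iZ_{n,i}$ at level $\eta$ is at most
$$Ec_1^21\{|c_1|>K\}\sum_iE\|Z_{n,i}\|^2+\sum_iE\|Z_{n,i}\|^21\{\|Z_{n,i}\|>\eta/K\}.$$
So the multiplied array also satisfies (B), and
$$E\max_i\|Z_{n,i}\|^2+E\max_i\|c_iZ_{n,i}\|^2\to0. \tag{11}$$

Let $Y_n$ be $X_n$ or $\tilde X_n$. By the Lindeberg–Feller theorem, its marginals converge to centered normal laws with covariance $H$. If $\omega(Y_n)=0$, then $Y_n$ converges weakly to a tight process $X$ [17, Theorems 1.5.4 and 1.5.6]. In the case $Y_n=\tilde X_n$, the left-hand side of (3) is at most
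$$E_c\|\tilde X_n-\tilde X_n\circ\pi\|+\sup_{h\in BL_1}|E_ch(\tilde X_n\circ\pi)-Eh(X\circ\pi)|+E\|X-X\circ\pi\|.$$
A suitable $\pi$ makes the first term asymptotically small in mean, and then the third term is small by the portmanteau theorem. By (B) and (C), we have $\sum_iZ_{n,i}(s)Z_{n,i}(t)\to H(s,t)$ and $\max_i\|Z_{n,i}\|\to0$ in probability. The Lindeberg–Feller theorem, applied conditionally along almost surely convergent subsequences, shows that the middle term tends to zero in probability.

Conversely, assume the FCLT or consistency, respectively. A tight process $X$ has uniformly continuous paths for some totally bounded semimetric [17, Section 1.5]. Hence $E\min(1,\|X-X\circ\pi\|)$ can be made arbitrarily small. The function $z\mapsto\frac12\min(1,\|z-z\circ\pi\|)$ belongs to $BL_1$, so the same is true of $\limsup_nE\min(1,\|Y_n-Y_n\circ\pi\|)$.

The Hoffmann-Jørgensen inequality [17, Proposition A.1.6] states that, for independent mean zero processes,
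$$E\Big\|\sum_iV_i\Big\|^2\le C\big(E\max_i\|V_i\|^2+Q^2\big),$$
where $Q$ is a quantile of $\|\sum_iV_i\|$ of a universal order in $(0,1)$. With (11), this gives $\omega(Y_n)=0$.

For $G_n$, use instead the fact that the mean of a Gaussian seminorm is at most a constant times its median. ■

**Proof of Theorem 2.** Fix $\pi$ and put $V_i=Z_{n,i}-Z_{n,i}\circ\pi$. These processes vanish on the range of $\pi$. Pulling partitions back by $\pi$ and using (F2), we get
$$E\gamma_1(T,d_{cV})\le8\Lambda_n(c),\qquad E\gamma_1(T,d_V)\le8\Lambda_n.$$
By (7), every subexponential multiplier therefore satisfies
$$\omega(\tilde X_n)\le CK\big\{\min(\omega(X_n),\omega(G_n))+\limsup_n\Lambda_n\big\}.$$
With Lemma 3, this proves sufficiency in (b). Using also the lower bound in (10), it proves (c).

In (a), it is clear that (iii) implies (ii). Assume (ii) and fix a multiplier $c$. Choose a nondecreasing function $\psi\ge1$ that tends to infinity and satisfies $Ec_1^2\psi(|c_1|)^2<\infty$. For a suitable $\kappa>0$, the variables $c_i'=\kappa\sigma_i|c_i|\psi(|c_i|)$ form a multiplier. For every $K>0$,
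$$|c_i|\le K+\frac{|c_i'|}{\kappa\psi(K)}.$$
Symmetrization, contraction and (6) give
$$E\Big\|\sum_ic_iV_i\Big\|\le4KE\Big\|\sum_iV_i\Big\|+\frac{C}{\kappa\psi(K)}\Big\{E\Big\|\sum_iV_i\Big\|+\Lambda_n(c')\Big\}.$$
Take the upper limit in $n$, then the infimum over $\pi$, and finally let $K\to\infty$. We obtain $\omega(\tilde X_n)=0$, which proves (i).

Now assume (i). Consistency for any one multiplier implies the FCLT, by (10) and Lemma 3. Fix $c$, and let $\xi_i$ be as in Theorem 1(ii), independent of everything else. Then $(\xi_ic_i)$ is a multiplier, so $Y_n=\sum_i\xi_ic_iZ_{n,i}$ satisfies $\omega(Y_n)=0$.

Condition on $c$ and the array, and apply Theorem 1(ii) to each of the $p$ nonempty fibers $T_a$ of $\pi$. This gives
$$\max_a\gamma_1(T_a,d_{cZ_n})\le CE_\xi\|Y_n-Y_n\circ\pi\|.$$
By (F3),
$$\Lambda_n(c)\le C\log(2p)\,E\max_i\|c_iZ_{n,i}\|+CE\|Y_n-Y_n\circ\pi\|.$$
By (11), we conclude that $\Lambda_n(c)\to0$, which proves (iii).

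When $c$ consists of random signs, $(\xi_ic_i)$ is subexponential and $\Lambda_n(c)=\Lambda_n$. The same argument thus proves necessity in (b). ■

### A.3. Proofs of Theorem 3 and Corollary 1

Parts (a) and (c) of Theorem 3 follow from Theorem 2 and the next lemma.

**Lemma 4.** *If $z_i$ is $M_i$-Lipschitz for $\rho$, $i\le n$, then $\gamma_1(T,d_z)\le C|M|_2\,\Gamma(T,\rho)$.*

**Proof.** We may assume that $T$ is finite and $M_1\ge M_2\ge\cdots$, with $M_i=0$ and $z_i=0$ for $i>n$. Put $\theta_j=2^jM_{2^j}$, so that $\sum_j2^{-j}\theta_j^2\le2|M|_2^2$. There are admissible partitions whose $\rho$-diameters $\Delta_j(t)$ satisfy
$$\sum_j\theta_j\Delta_j(t)\le\sqrt2\,|M|_2\Gamma(T,\rho)\quad\text{for all }t.$$

Refine $\mathcal A_j$ to a partition $\mathcal B_j$ as follows. For each $l\le j$ and each $2^l\le i<2^{l+1}$, divide the smallest interval containing $z_i(A_l(t))$ into $4^{j-l}$ equal parts, and record which part contains $z_i(t)$. The partitions $\mathcal B_j$ are nested, $\mathcal B_0$ is trivial, and
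$$\log_2|\mathcal B_j|\le2^j+2\sum_{l\le j}(j-l)2^l\le5\cdot2^j.$$
Coordinates with $i\ge2^{j+1}$ oscillate by at most $M_{2^j}\Delta_j(t)$ on $A_j(t)$. Hence
$$\operatorname{diam}_{d_z}B_j(t)\le\sum_{l\le j}4^{l-j}M_{2^l}\Delta_l(t).$$
Multiplying by $2^j$ and summing over $j$ gives at most $2\sum_l\theta_l\Delta_l(t)$. Apply (F1) with $\tau=3$. ■

**Proof of Theorem 3(a) and (c).** Lemma 4 gives
$$\Lambda_n(c)\le C\,\Gamma(T,\rho)\Big(\sum_iEM_{n,i}^2\Big)^{1/2}.$$
If $\Gamma(T,\rho)<\infty$, Theorem 2(a) shows that the FCLT implies consistency for every multiplier. We have already seen that consistency for one multiplier implies the FCLT. This proves (a).

For (c), let $e_j=\inf\{r:N(r,T,\rho)\le2^{2^j}\}$, and let $T'\subset T$ have diameter at most $\delta$. For each $j$, a finite subset of $T'$ can be partitioned into at most $2^{2^j}$ sets of diameter at most $2e_j$. Let $\mathcal A_j$ be the common refinement of these partitions for the indices below $j$. This sequence is admissible, and the Cauchy–Schwarz inequality gives
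$$\Gamma(T',\rho)^2\le\delta^2+8\sum_j2^j\min(\delta,e_j)^2\le\delta^2+C\int_0^\delta r\log N(r,T,\rho)\,dr. \tag{12}$$
The last step uses $\sum_{j:e_j>r}2^j\le2\log_2N(r,T,\rho)$. In particular, (4) implies $\Gamma(T,\rho)<\infty$.

Now partition $T$ into $p$ sets $T_a$ of diameter at most $\delta$. By (F3) and Lemma 4,
$$\Lambda_n\le C\log(2p)\,E\max_i\|Z_{n,i}\|+C\Big(\sum_iEM_{n,i}^2\Big)^{1/2}\max_a\Gamma(T_a,\rho).$$
Let $n\to\infty$ and then $\delta\to0$. By (11) and (12), we get $\Lambda_n\to0$. Under (G), Theorem 2(c) gives the FCLT, and part (a) applies. ■

For part (b), we measure the size of trees of well separated sets. Lemma 5 turns a large tree into Lipschitz functions, and Lemma 6 shows that large trees exist.

Fix an integer $K\ge2$, a finite set $S\subset T$, and positive weights with
$$2^{1/4}\le\theta_{j+1}/\theta_j\le2^{3/4}. \tag{13}$$
For nonempty $A\subset S$, put $F_j(A)=0$ if $K^{2^j}>|S|$. For the remaining $j\ge0$, define recursively
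$$F_j(A)=\max\Big\{F_{j+1}(A),\ \max\big[\theta_ja+\min_\alpha F_{j+1}(H_\alpha)\big]\Big\}. \tag{14}$$
The inner maximum is over $a>0$ and families of nonempty sets $H_\alpha\subset A$, indexed by $\alpha\in\{1,\dots,K\}^{2^j}$, that have diameters at most $a$ and mutual distances at least $a$. It is omitted if there is no such family. Note that $F_j(A)$ increases with $A$ and decreases with $j$.

**Lemma 5.** *Let $\eta_{l,p,q}$ be i.i.d., symmetric and integrable, and let $\mu_K$ be the expected maximum of $K$ of them. Let $0\le v\le F_j(A)$. There are functions $z_{l,p,q}\ge0$ on $T$, indexed by $l\ge j$, $1\le p\le2^l$ and $1\le q\le K$, of which finitely many are nonzero, such that:*

(i) *$z_{l,p,q}$ is $2^{1-l}\theta_l$-Lipschitz and vanishes outside $\{t:\rho(t,A)<\frac12\operatorname{diam}A\}$;*

(ii) *$\sum z_{l,p,q}(t)\le v$ for every $t\in T$;*

(iii) *$E\max_{t\in A}\sum\eta_{l,p,q}z_{l,p,q}(t)\ge\mu_Kv$.*

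**Proof.** We use downward induction on $j$. If $F_j(A)=0$, take all functions to be zero. If $F_j(A)=F_{j+1}(A)$, take those of level $j$ to be zero and use the induction hypothesis.

Otherwise, let $a$ and $(H_\alpha)$ attain the inner maximum in (14). Write $v=\theta_ja'+v'$, with $0\le a'\le a$ and $0\le v'\le\min_\alpha F_{j+1}(H_\alpha)$. The induction hypothesis, applied to $H_\alpha$ and $v'$, provides functions $z^\alpha_{l,p,q}$ for $l>j$. They vanish outside the sets
$$O_\alpha=\{t:\rho(t,H_\alpha)<a/2\},$$
which are pairwise disjoint. Define
$$z_{j,p,q}(t)=2^{-j}\theta_ja'\max_{\alpha:\,\alpha_p=q}\big(1-2\rho(t,H_\alpha)/a\big)_+,\qquad z_{l,p,q}=\max_\alpha z^\alpha_{l,p,q}\quad(l>j).$$

Maxima preserve Lipschitz bounds and $a\le\operatorname{diam}A$, so (i) holds. On $O_\alpha$, the functions of level $j$ sum to at most $\theta_ja'$, and the others sum to at most $v'$. This gives (ii).

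For $t\in H_\alpha$, the sum in (iii) equals
$$2^{-j}\theta_ja'\sum_{p\le2^j}\eta_{j,p,\alpha_p}+\sum_{l>j}\sum_{p,q}\eta_{l,p,q}z^\alpha_{l,p,q}(t).$$
Choose each $\alpha_p$ to maximize $\eta_{j,p,q}$ over $q$. The first term then has mean $\mu_K\theta_ja'$. The chosen $\alpha$ is independent of the variables of higher levels, so the maximum of the second term over $H_\alpha$ has mean at least $\mu_Kv'$. ■

**Lemma 6.** *With $D=\operatorname{diam}S$, we have $\gamma(S,\rho;\theta)\le C_K\{F_0(S)+\theta_0D\}$, where $C_K$ depends only on $K$.*

**Proof.** Let $B(t,r)$ denote the closed ball in $S$. Put
$$\Phi_j(t)=\max_{r\ge0}\{F_j(B(t,r))-\theta_jr/8\},\qquad u_j(t)=\frac{\Phi_j(t)-\Phi_{j+1}(t)}{\theta_j},$$
and let $r_j(t)$ attain the maximum. Since $0\le\Phi_{j+1}\le\Phi_j\le F_0(S)$, we have
$$\sum_j\theta_ju_j(t)\le F_0(S).$$
Testing $\Phi_j(t)$ at $r=r_{j+1}(t)$ gives $\theta_ju_j(t)\ge(\theta_{j+1}-\theta_j)r_{j+1}(t)/8$. By (13), it follows that $r_{j+1}(t)\le Cu_j(t)$.

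Let $A\subset S$ be nonempty, and put $u=\max_Au_j$ and $r=\max_Ar_{j+1}\le Cu$. We claim that $A$ does not contain $K^{2^j}$ points $t_\alpha$ with mutual distances greater than
$$b=\tfrac18\operatorname{diam}A+u+5r.$$
Suppose that it does. The sets $H_\alpha=B(t_\alpha,r_{j+1}(t_\alpha))$ have diameters at most $2r$, and their least mutual distance satisfies $a>b-2r\ge3r$. So they form a family allowed in (14).

Let $t$ be the point $t_\alpha$ for which $F_{j+1}(H_\alpha)$ is smallest. That smallest value is at least $\Phi_{j+1}(t)$. All the sets $H_\alpha$ lie in $B(t,\operatorname{diam}A+r)$, so
$$\Phi_j(t)\ge\theta_ja+\Phi_{j+1}(t)-\theta_j(\operatorname{diam}A+r)/8>\Phi_{j+1}(t)+\theta_ju.$$
This contradicts $u_j(t)\le u$ and proves the claim. Consequently, $A$ can be partitioned into at most $K^{2^j}$ sets of diameter at most $2b\le\frac14\operatorname{diam}A+Cu$.

We now construct partitions, starting from $\mathcal A_0=\{S\}$. Split each cell of $\mathcal A_j$ into at most $j+2$ parts, according to the position of $u_j$ relative to the thresholds $D/2,D/4,\dots,2^{-j-1}D$. Then split each part as above, and call the result $\mathcal A_{j+1}$.

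If $u_j(t)>D/2$, every diameter is at most $2u_j(t)$. Otherwise, $u_j\le2u_j(t)+2^{-j}D$ throughout the part containing $t$. In both cases,
$$\operatorname{diam}A_{j+1}(t)\le\tfrac14\operatorname{diam}A_j(t)+C\{u_j(t)+2^{-j}D\}.$$
Multiply by $\theta_{j+1}\le2\theta_j$, sum over $j\le J$, absorb the first term on the right, and let $J\to\infty$. Since $\sum_j2^{-j}\theta_j\le C\theta_0$, we obtain
$$\sum_j\theta_j\operatorname{diam}A_j(t)\le C\{F_0(S)+\theta_0D\}.$$
Finally, $|\mathcal A_j|\le\prod_{i<j}(i+2)K^{2^i}\le(2K)^{2^j}$, so (F1) completes the proof. ■

**Remark 6.** Lemma 6 is a form of Talagrand's partitioning theorem [9]. The proof above adapts the interpolation and contraction argument of van Handel [18].

**Proof of Theorem 3(b).** Suppose that $\Gamma(T,\rho)=\infty$. For a nonzero sequence $w\ge0$ with $|w|_2\le1$, put
$$\theta_j=2^{j/2}\sum_l2^{-|j-l|/4}w_l.$$
These weights dominate $2^{j/2}w_j$ and satisfy (13). By Young's inequality, they also satisfy $\sum_j2^{-j}\theta_j^2\le C$. So $\gamma(S,\rho;\theta)$ is unbounded over finite sets $S$ and weights of this kind, while $\theta_0\operatorname{diam}S$ stays bounded. By Lemma 6, for each $K$ we can choose $S$ and $\theta$ with $F_0(S)\ge\sqrt K$.

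Let $\eta_i=\sigma_ic_i$. Since $c$ is unbounded, $\mu_K\to\infty$. Apply Lemma 5 with $j=0$, $A=S$ and $v=\sqrt K$. The squared Lipschitz constants of the resulting functions sum to at most $4K\sum_l2^{-l}\theta_l^2\le CK$.

Divide these functions by $\sqrt{K\mu_K}$ and relabel them. We obtain finitely many functions $z_i$, with Lipschitz constants $M_i$, such that
$$\sum_iM_i^2\le C/\mu_K,\qquad \sup_t\sum_i|z_i(t)|\le\mu_K^{-1/2},\qquad E\Big\|\sum_i\eta_iz_i\Big\|\ge\mu_K^{1/2}. \tag{15}$$

Let $K=K(n)$ tend to infinity so slowly that there are at most $n$ functions for all large $n$. Pad the list with zeros to get $z_{n,1},\dots,z_{n,n}$, and set
$$Z_{n,i}=\sigma_i(z_{n,i}+n^{-1/2}).$$
By (15), conditions (A₀), (B) and (C) hold, with $H\equiv1$. Also $\|X_n-n^{-1/2}\sum_i\sigma_i\|\to0$, so the FCLT holds.

On the other hand, $E\|\tilde X_n\|\ge\mu_{K(n)}^{1/2}-1\to\infty$. The Efron–Stein inequality gives $\operatorname{Var}\|\tilde X_n\|\le\sum_i\|Z_{n,i}\|^2=O(1)$. Hence $\|\tilde X_n\|\to\infty$ in probability, which is incompatible with (3). ■

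**Proof of Corollary 1.** Covering $T$ by Euclidean balls gives, with a constant $C_T$ depending on the rectangle,
$$\log N(r,T,\rho)\le C_T+g\int_0^11\{\varphi(h)>r\}\,\frac{dh}{h}.$$
The left-hand side vanishes for $r>\operatorname{diam}T$. By Fubini's theorem, (5) therefore implies (4), which implies $\Gamma(T,\rho)<\infty$.

Conversely, put $h_j=\kappa2^{-2^j}$, where $\kappa>0$ is small and depends only on $T$. Fix $J$, and let $S$ be a sufficiently fine regular grid. For $j\le J$, a set of Euclidean diameter at most $h_j$ contains at most a fraction $2^{-2^j-1}$ of $S$. So for any admissible partitions, at least half of the points $t\in S$ satisfy $\operatorname{diam}_\rho A_j(t)\ge\varphi(h_j)$. Averaging over $t$ and letting $J\to\infty$, we get
$$\gamma(T,\rho;\theta)\ge\tfrac12\sum_j\theta_j\varphi(h_j). \tag{16}$$
Since $\log(h_j/h_{j+1})\le2^j$, it follows that
$$4\,\Gamma(T,\rho)^2\ge\sum_j2^j\varphi(h_j)^2\ge\int_0^{h_0}\varphi(h)^2\,\frac{dh}{h}.\qquad■$$

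### A.4. Proof of Theorem 4

By (I1) and (I2), the array $Z_{n,i}=b_{n,i}\epsilon_i$ satisfies (A₀), (B) and (C). Every $G_n$ has the law of $X$, so (G) holds by (I3). Corollary 1 and Theorem 3(c) give the FCLT and (3) for every multiplier.

We next remove the projection term. By (2),
$$\tilde X_n-\hat X_n=\sum_ia_i\epsilon_i,\qquad a=P_n(c_1b_{n,1},\dots,c_nb_{n,n})^{\mathsf T}.$$
The vector $a$ is independent of the errors, and $E|a|_2^2=\sum_ib_{n,i}^2(P_n)_{ii}\to0$.

Condition on $a$. Apply (6), with random signs as multipliers, to $V_i=a_i(\epsilon_i-\epsilon_i(t_0))$, and use symmetrization and Lemma 4. The term at $t_0$ has mean absolute value at most $|a|_2(E\epsilon_1(t_0)^2)^{1/2}\le C|a|_2E\|X\|$. Hence
$$E\|\tilde X_n-\hat X_n\|\le C\,E|a|_2\,\big\{E\|X\|+\Gamma(T,\rho)(EM_1^2)^{1/2}\big\}\to0.$$
Thus (3) holds for $\hat X_n$.

Finally, if $h\in BL_1$, then $z\mapsto h(z\circ s_n)$ is also in $BL_1$. So the law of $X_n\circ s_n$, and in probability the conditional law of $\hat X_n\circ s_n$, approach the law of $X\circ s_n$ in the bounded Lipschitz distance. By (I3) and (I4), $\|X\circ s_n-X\|\to0$ almost surely. Both conclusions follow. ■
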